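# Filtration Degrees of Subspace Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtrated algebraic subspace clustering, introduced by Tsakiris and Vidal, extracts a subspace of codimension $c$ from an arrangement of $n$ subspaces of $\mathbb R^D$ by collecting $c$ vanishing polynomials whose gradients at one of its points are independent. The polynomials are sought in order of increasing degree, and degree $n$ is known to suffice. We ask which degrees are actually needed. Writing $k_{i,1}\le\dots\le k_{i,c_i}$ for the degrees needed by the $i$th subspace, we prove that $\sum_i 1/(k_{i,1}\cdots k_{i,c_i})$ is at most $1$ and at least a positive constant depending only on $D$. Hence some filtration has degrees whose *product* is $O_D(n)$. More generally, these degrees determine the Hilbert function of the arrangement in every degree, up to a factor depending only on $D$. When the rank of the gradients is replaced by local codimension, we obtain a sharp inequality. No transversality is assumed. The results hold for all complex algebraic sets, and they extend the converse of Bézout's inequality due to Chardin, Philippon and Walsh to reducible sets, with an optimal constant.

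**Key words.** Algebraic Subspace Clustering, Subspace Arrangements, Filtrations, Hilbert Functions, Bézout's Inequality

**AMS subject classifications.** 13D40, 13P25, 14N20

## 1. Introduction

Algebraic subspace clustering studies a union of linear subspaces $\mathcal A=\mathcal S_1\cup\dots\cup\mathcal S_n\subset\mathbb R^D$ through the polynomials that vanish on it. The gradient of such a polynomial at a point of $\mathcal S_i$ is normal to $\mathcal S_i$, and enough independent gradients determine the subspace. The degrees of these polynomials govern both the size of the matrices involved and the amount of data required.

### 1.1. Existing work

Tsakiris and Vidal [13] collect the normals one at a time, producing a descending filtration of linear spaces that ends at $\mathcal S_i$. Degree $n$ suffices at every step. Indeed, the vanishing ideal of $\mathcal A$ has regularity at most $n$ [5], and sublinear bounds hold under further hypotheses [7]. The Hilbert function of a transversal arrangement is known in degrees at least $n$ [4]. These results do not describe the lower degrees at which the individual normals appear.

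The closest work concerns a single irreducible variety. Refining a theorem of Chardin and Philippon [2], Walsh [14, Theorem 1.3] proved a converse to Bézout's inequality: an irreducible $V\subset\mathbb C^N$ of codimension $c$ is a component of the zero set of $c$ polynomials whose degrees have product $O_N(\deg V)$. Related estimates for Hilbert functions appear in [1, 2, 11, 14]. Walsh's theorem attaches one degree sequence to the whole variety, and it measures progress by dimension, not by gradients.

A sum of reciprocal products does occur in the joints problem. Suppose that each point $x$ of a finite set $X\subset\mathbb C^N$ lies on $N$ lines with independent directions, containing $b_1(x),\dots,b_N(x)$ points of $X$. Yu and Zhao [15, Lemma 2.3] bound sums such as $\sum_x1/(b_1(x)\cdots b_N(x))$ from below, using the fact that a polynomial with many zeros on a line vanishes on it. In our setting no such lines are given.

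### 1.2. Motivation

In [13, §4.4] the next polynomial of a filtration is found by exhausting one degree before passing to the next. In [13, §6.1] four subspaces are clustered using only cubics. Both invite the question of how far the search has to go.

For an individual subspace, every step may need a degree of order $n$ (Example 3.3). We show that this cannot happen to all the subspaces at once, unless they have codimension one.

### 1.3. Paper contributions

Let $d_i=\dim\mathcal S_i$ and $c_i=D-d_i$. Let $k_{i,1}\le\dots\le k_{i,c_i}$ be the degrees found by the above search at a general point of $\mathcal S_i$. Let $h_{\mathcal A}(m)$ be the dimension of the space of forms of degree $m$ restricted to $\mathcal A$. This is the rank of the embedded data matrix of [13] for data in general position. It is also the least number of points that determine the vanishing forms of degree $m$.

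Our first contribution is that the filtration degrees determine this function up to a constant (Theorem 5.5). For every arrangement and every $m\ge1$,

$$
C_D^{-1}\,h_{\mathcal A}(m)\ \le\ \sum_{i=1}^n m^{d_i-1}\prod_{s=1}^{c_i}\min\Big\{1,\frac m{k_{i,s}}\Big\}\ \le\ C_D\,h_{\mathcal A}(m). \tag{1.1}
$$

The constant depends only on $D$. At $m=1$ the upper bound can be made exact, which gives

$$
C_D^{-1}\ \le\ \sum_{i=1}^n\frac1{k_{i,1}\cdots k_{i,c_i}}\ \le\ 1. \tag{1.2}
$$

Thus some subspace has $k_{i,1}\cdots k_{i,c_i}\le C_Dn$, where the regularity bound gives $n^{c_i}$.

Our second contribution is a sharp inequality (Theorem 4.4). Let $\delta_{i,s}\le k_{i,s}$ be the first degree in which the vanishing forms cut out a set of codimension at least $s$ near a general point of $\mathcal S_i$. Then, for every $m\ge0$,

$$
h_{\mathcal A}(m)\ \le\ \sum_{i=1}^n\binom{m+d_i-1}{m}\prod_{s=1}^{c_i}\min\Big\{1,\frac{m+D-s}{\delta_{i,s}+D-s-1}\Big\}. \tag{1.3}
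$$

Equality can hold for all $m$ simultaneously, even when the subspaces have different degree sequences.

Both results are proved for arbitrary algebraic sets, with components of mixed dimensions. The second implies Walsh's theorem with the explicit constant $N!/(\dim V)!$ and extends it to reducible sets (Corollary 5.7).

### 1.4. Notation

The subspaces are nonzero and proper, and none contains another. We put $N=D-1$ and $[n]=\{1,\dots,n\}$.

Let $R_m$ be the space of complex polynomials of degree *at most* $m$ on $\mathbb C^N$. For $Y\subset\mathbb C^N$, let $\mathcal I_Y$ be its vanishing ideal, and put $\mathcal I_{Y,m}=\mathcal I_Y\cap R_m$. For a space $P$ of polynomials, $\mathcal Z(P)$ is its zero set, $P|_Y$ is its space of restrictions to $Y$, and $P^+$ is the span of $R_1P$. We write $h_Y(m)=\dim R_m|_Y$. The degree of an algebraic set is the sum of the degrees of its irreducible components.

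### 1.5. Paper organization

Section 2 reviews filtrations and defines their degrees. Section 3 gives examples and outlines the argument. Section 4 proves (1.3), and section 5 proves (1.1) and (1.2). Appendix A states the results from algebraic geometry that we use.

## 2. Review of Filtrations

### 2.1. The degrees of a filtration

Fix a general point $x\in\mathcal S_i$ and put $\mathcal V_0=\mathbb R^D$. Step $s$ of a filtration finds a form vanishing on $\mathcal A$ whose gradient at $x$ is independent of those already found. It then intersects $\mathcal V_{s-1}$ with the hyperplane orthogonal to that gradient. After $c_i$ steps one has $\mathcal V_{c_i}=\mathcal S_i$. For data in general position the required forms can be computed from the data [13, §4.1], so we work with $\mathcal A$ itself.

It is convenient to complexify $\mathcal A$ and intersect it with a general affine hyperplane, identified with $\mathbb C^N$. The result is a union $X$ of affine spaces $V_i$ of dimension $d_i-1$, and $h_X=h_{\mathcal A}$. Ranks of gradients at general points are unchanged. Indeed, the real points of a subspace are Zariski dense, and the differential at $x$ of a vanishing form annihilates $x$ by Euler's identity.

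From now on, $X\subsetneq\mathbb C^N$ is **any** nonempty algebraic set. Its irreducible components are $V_1,\dots,V_n$, with dimensions $v_i$ and codimensions $c_i=N-v_i$.

**Definition 2.1 (Filtration degrees).** For $s\in[c_i]$, let $k_{i,s}$ be the least $m$ such that the gradients of $\mathcal I_{X,m}$ span a space of dimension at least $s$ at a general point of $V_i$.

These numbers are finite because $X$ is smooth at a general point of $V_i$. A filtration that always takes the lowest available degree uses exactly $k_{i,1},\dots,k_{i,c_i}$. No other choice of polynomials or of reference point in $V_i$ lowers any of them.

**Example 2.2.** The running example of [13] consists of a plane and two general lines in $\mathbb R^3$. There is one vanishing quadric, and its gradient is generically nonzero on all three subspaces. Each line needs a cubic for its second normal. The degree sequences are $(2)$, $(2,3)$ and $(2,3)$, so the sum in (1.2) is $5/6$.

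### 2.2. The challenge

Two difficulties separate (1.1) from the irreducible theory.

1. Every polynomial must vanish on all the components. Their degree sequences are therefore coupled, although they may have very different sizes.
2. A polynomial can lower the dimension of the zero set without supplying a new gradient.

## 3. Filtration Degrees - Overview

We separate the two difficulties by introducing a second sequence. As in [12], call $\mathcal Z(\mathcal I_{X,m})$ the *envelope* of $X$ in degree $m$.

**Definition 3.1 (Envelope degrees).** Let $e_i(m)$ be the largest dimension of an irreducible component of $\mathcal Z(\mathcal I_{X,m})$ that contains $V_i$. For $s\in[c_i]$, let $\delta_{i,s}$ be the least $m$ with $e_i(m)\le N-s$.

The implicit function theorem gives $1\le\delta_{i,s}\le k_{i,s}$.

**Remark 3.2.** The envelope degrees also have a meaning for filtrations. Let $\mathcal V\supset\mathcal S_i$ be a linear space of codimension $s-1$. By its dimension, some vanishing form $p$ of degree $\delta_{i,s}$ is nonzero on $\mathcal V$. If $p|_{\mathcal V}$ has order $r$ along $\mathcal S_i$, then one of its derivatives of order $r-1$ vanishes on $\mathcal S_i$ and has a generically nonzero gradient there. Thus the envelope degrees suffice for a filtration that may use higher derivatives and a new general point of $\mathcal S_i$ at each step.

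In the following examples, a finite set $X$ represents an arrangement of lines in $\mathbb R^D$. Such arrangements are always transversal.

**Example 3.3.** Take $b\ge2$ points on each coordinate axis of the plane, with the origin among them, so that $n=2b-1$. Every vanishing polynomial of degree less than $b$ is divisible by $x_1x_2$. At the origin, the envelope degrees are $(2,b)$ and the filtration degrees are $(b,b)$. So the two sequences are not comparable term by term.

**Example 3.4.** Let $X=[a_1]\times\dots\times[a_N]$, with $a_1\le\dots\le a_N$. The polynomials $\prod_{t\in[a_s]}(x_s-t)$ show that $k_{i,s}\le a_s$. Since $n=a_1\cdots a_N$, the upper bound in (1.2) forces $k_{i,s}=a_s$, and that bound is attained.

**Example 3.5.** Suppose that restriction identifies the forms of degree $k-1$ on $\mathbb R^D$ with the direct sum of those on the $\mathcal S_i$. This holds with $k=2$ when $\mathbb R^D=\bigoplus_i\mathcal S_i$. It also holds for $\binom{k+D-2}{D-1}$ general lines.

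No form of degree $k-1$ vanishes on $\mathcal A$, so all $\delta_{i,s}\ge k$. At $m=0$, the right side of (1.3) is therefore at most

$$
\sum_i\binom{k+d_i-2}{k-1}\Big/\binom{k+D-2}{k-1}=1 .
$$

Hence (1.3) is an equality and all $\delta_{i,s}=k$. Letting $k\to\infty$ for general lines shows that $C_D\ge(D-1)!$ in (1.2).

**Example 3.6.** In the plane, take a set $Y$ of $\binom{a+1}2$ general points, together with $b\ge a+2$ points on a line $\ell=0$. For $m<b$ we have $\mathcal I_{X,m}=\ell\,\mathcal I_{Y,m-1}$, and $\mathcal I_Y$ is generated in degree $a$. Both degree sequences equal $(a+1,a+1)$ on $Y$ and $(a+1,b)$ on the line. The Hilbert function is $\binom{m+2}2$ for $m\le a$, and $\binom{a+1}2+\min\{m+1,b\}$ for $m\ge a$. Substitution shows that (1.3) is an equality for every $m$.

A general vanishing polynomial of least degree has nonzero gradient at every point of $X$, so the selection rule of [13, §4.2] allows any reference point. For $b=\binom{a+1}2$, the product of the degrees has order $n$ on $Y$ and order $n^{3/2}$ on the line. Thus that rule need not select a subspace with a small product.

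The proofs rest on one observation. While the envelope has dimension $e$, the Hilbert function grows by a factor of at least $1+e/m$ from degree $m-1$ to degree $m$. We resolve the first difficulty by giving each component a weight that cancels its own growth rate. We resolve the second by showing that an absence of new gradients also forces growth. New gradients must therefore appear, on a large part of $X$, soon after the dimension drops.

## 4. Envelope Degrees - Theory

### 4.1. Growth of a space of polynomials on a variety

We begin by placing the interpolation lattice of Chung and Yao [3] on a variety.

**Lemma 4.1.** *Let $W\subset\mathbb C^N$ be irreducible of dimension $e$, and let $H_1,\dots,H_{m+e}$ be general affine hyperplanes. For $T\subset[m+e]$ put $W_T=W\cap\bigcap_{t\in T}H_t$. If $F\in R_m$ vanishes on every $W_T$ with $|T|=e$, then $F$ vanishes on $W$.*

*Proof.* By Proposition A.2, $W_T$ has pure dimension $e-|T|$ and degree $\deg W$ for $|T|\le e$, and it is empty for $|T|>e$. We show by descending induction on $|T|$ that $F$ vanishes on $W_T$.

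Let $|T|<e$, and let $Z$ be a component of $W_T$. For $t\notin T$, Bézout's inequality gives $\deg(Z\cap H_t)\le\deg Z$. Equality must hold for every $Z$, since $\deg W_{T\cup\{t\}}=\deg W_T$. The sections $Z\cap H_t$ for distinct $t$ share no component, by dimension. There are at least $m+1$ of them, and $F$ vanishes on all of them. If $F|_Z\ne0$, Bézout's inequality would give $(m+1)\deg Z\le m\deg Z$. ∎

Call the points of the sets $W_T$ with $|T|=e$ the *nodes*. Counting them recovers Chardin's bound [1]:

$$
h_W(m)\le\deg W\binom{m+e}e,\qquad\text{and hence}\qquad h_W(m)\le(2m)^e\deg W\quad(m\ge1). \tag{4.1}
$$

The next lemma is classical when $W=\mathbb C^N$, where it follows from Macaulay's growth theorem.

**Lemma 4.2.** *Let $W$ be irreducible of dimension $e$, let $m\ge1$, and let $P\subset R_{m-1}$ be a linear space. Then*

$$\dim P^+|_W\ge\Big(1+\frac em\Big)\dim P|_W .$$

*Proof.* The case $e=0$ is clear. Put $p=\dim P|_W$ and $q=\dim P^+|_W$. By Lemma 4.1, we can choose $q$ nodes such that evaluation at them is an isomorphism $P^+|_W\to\mathbb C^q$.

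If $\ell_t$ defines $H_t$, then $\ell_tP|_W$ is a subspace of dimension $p$ that vanishes on $H_t$. Hence at most $q-p$ of the chosen nodes lie on $H_t$. Each node lies on $e$ of the $m+e$ hyperplanes, so $eq\le(m+e)(q-p)$. This is the assertion. ∎

Taking $P=R_{m-1}$ shows that

$$
h_W(m)\Big/\binom{m+e}e\quad\text{is nondecreasing in }m. \tag{4.2}
$$

Taking $W=\mathbb C^N$ and $P=\mathcal I_{Y,m-1}$ shows that $h_Y(m)/\binom{m+N}N$ is nonincreasing for every set $Y$. In particular, for integers $j\ge1$,

$$
h_Y(jm)\le j^Nh_Y(m). \tag{4.3}
$$

We also need a version of Lemma 4.2 for varieties of different dimensions.

**Lemma 4.3.** *Let $B$ be a finite set, and suppose that $P\subset R_{m-1}$ satisfies $P|_B=\mathbb C^B$. For each $x\in B$ let $W_x$ be an irreducible variety through $x$, and put $W=\bigcup_xW_x$. Then*

$$\dim P^+|_W\ge\sum_{x\in B}\Big(1+\frac{\dim W_x}m\Big).$$

*Proof.* List the varieties, with repetitions, as $W_1,\dots,W_{|B|}$ in order of nonincreasing dimension. Let $P_t$ consist of the elements of $P$ that vanish on $W_1,\dots,W_{t-1}$, and put $p_t=\dim P_t|_{W_t}$. Then

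$$p_1+\dots+p_t=\dim P|_{W_1\cup\dots\cup W_t}\ge t .$$

The space $P_t^+$ also vanishes on $W_1,\dots,W_{t-1}$. Lemma 4.2 therefore gives

$$
\dim P^+|_W\ge\sum_t\dim P_t^+|_{W_t}\ge\sum_t\Big(1+\frac{\dim W_t}m\Big)p_t .
$$

The coefficients are positive and nonincreasing, so summation by parts completes the proof. ∎

### 4.2. Balancing the components

Growth caused by the envelope at one component may show up on a different component. We account for this by following interpolation sets of least weight, as in the greedy algorithm for matroids [6].

**Theorem 4.4 (Sharp inequality for envelope degrees).** *For every $m\ge0$,*

$$
h_X(m)\le\sum_{i=1}^n\deg V_i\binom{m+v_i}{v_i}\prod_{s=1}^{c_i}\min\Big\{1,\frac{m+N+1-s}{\delta_{i,s}+N-s}\Big\}.
$$

*Proof.* Let $X^\circ$ be the dense subset of points that lie on exactly one component, and write $V_{i(x)}$ for the component through $x\in X^\circ$. A *basis in degree $j$* is a set $B\subset X^\circ$ for which evaluation $R_j|_X\to\mathbb C^B$ is bijective. For $j\ge m$ define

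$$
w_j(i)=\prod_{m<l\le j}\frac l{l+e_i(l)},\qquad \Phi_j=\min_B\sum_{x\in B}w_j(i(x)),
$$

where $B$ ranges over the bases in degree $j$. The sum takes only finitely many values, and $\Phi_m=h_X(m)$.

We claim that $\Phi_j\ge\Phi_{j-1}$ for $j>m$. Number the components so that $w_j(1)\le\dots\le w_j(n)$. Put $w_j(0)=0$ and $Y_t=V_1\cup\dots\cup V_{t-1}$. By choosing points first from $V_1$, then from $V_2$, and so on, we obtain a basis $B$ in degree $j-1$ with $|B\cap Y_t|=h_{Y_t}(j-1)$ for every $t$.

Fix $t$ and let $P=\mathcal I_{Y_t,j-1}$. An element of $R_{j-1}$ that vanishes on $B\cap Y_t$ vanishes on $Y_t$. Hence $P$ takes arbitrary values on $B\setminus Y_t$. For each $x\in B\setminus Y_t$, choose a component $W_x\supset V_{i(x)}$ of $\mathcal Z(\mathcal I_{X,j})$ of dimension $e_{i(x)}(j)$, and let $W$ be their union. We have $P^+\subset\mathcal I_{Y_t,j}$, and every element of $R_j$ that vanishes on $X$ vanishes on $W$. Lemma 4.3 gives

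$$
h_X(j)-h_{Y_t}(j)=\dim\mathcal I_{Y_t,j}|_X\ge\dim P^+|_W\ge\sum_{x\in B\setminus Y_t}\Big(1+\frac{e_{i(x)}(j)}j\Big).
$$

Any basis $B'$ in degree $j$ has at most $h_{Y_t}(j)$ points in $Y_t$. Therefore

$$
|B'\setminus Y_t|\ge\sum_{x\in B\setminus Y_t}\Big(1+\frac{e_{i(x)}(j)}j\Big).
$$

Multiplying by $w_j(t)-w_j(t-1)\ge0$ and summing over $t$, we obtain

$$
\sum_{x\in B'}w_j(i(x))\ge\sum_{x\in B}w_j(i(x))\Big(1+\frac{e_{i(x)}(j)}j\Big)=\sum_{x\in B}w_{j-1}(i(x))\ge\Phi_{j-1}.
$$

This proves the claim.

By (4.1), a basis in degree $j$ has at most $\deg V_i\binom{j+v_i}{v_i}$ points on $V_i$. Consequently

$$
h_X(m)\le\Phi_j\le\sum_i\deg V_i\binom{m+v_i}{v_i}\prod_{m<l\le j}\frac{l+v_i}{l+e_i(l)} .
$$

Finally, $\delta_{i,s}>l$ holds exactly when $s>N-e_i(l)$, so

$$
\frac{l+v_i}{l+e_i(l)}=\prod_{s:\ \delta_{i,s}>l}\frac{l+N-s}{l+N+1-s}.
$$

Take $j$ larger than all the $\delta_{i,s}$. For each $s$, the product over $m<l<\delta_{i,s}$ telescopes to the factor in the statement. ∎

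### 4.3. Bounds in the opposite direction

The next lemma is a branching version of the Bézout argument in [14, Lemma 3.5].

**Lemma 4.5.** *If $W\subset\mathbb C^N$ is irreducible of codimension $s$, then*

$$\sum_{i:\ V_i\subset W}\frac{\deg V_i}{\delta_{i,s+1}\cdots\delta_{i,c_i}}\le\deg W .$$

*Proof.* We use induction on $\dim W$, and we may assume that the sum is nonempty. If $W\subset X$, then $W$ is one of the $V_i$ and equality holds. This covers $\dim W=0$.

Otherwise, let $f\in\mathcal I_X$ be nonzero on $W$ and of least possible degree $a$. Then $W\subset\mathcal Z(\mathcal I_{X,a-1})$, so $\delta_{i,s+1}\ge a$ whenever $V_i\subset W$. Each such $V_i$ lies in a component of $W\cap\mathcal Z(f)$. These components have codimension $s+1$ and total degree at most $a\deg W$. Apply the induction hypothesis to each of them and divide by $a$. ∎

**Lemma 4.6.** *There is a constant $C_1\ge1$, depending only on $N$, such that for every algebraic set $Y$ and every $K\ge1$,*

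$$\sum_ZK^{\dim Z}\deg Z\le C_1h_Y(K),$$

*where $Z$ ranges over the irreducible components of $\mathcal Z(\mathcal I_{Y,K})$.*

*Proof.* Let $Z_e$ be the union of the components of dimension $e$. Since $\mathcal I_{Y,K}\subset\mathcal I_{Z_e,K}$, we have $h_{Z_e}(K)\le h_Y(K)$. Theorem A.4 and (4.3) give

$$c_0K^e\deg Z_e\le h_{Z_e}(2NK)\le(2N)^Nh_Y(K).$$

Now sum over $e$. ∎

## 5. Filtration Degrees - Theory

For $m\ge1$ put

$$
\mu_i(m)=\deg V_i\cdot m^{v_i}\prod_{s=1}^{c_i}\min\Big\{1,\frac m{k_{i,s}}\Big\}=\frac{m^N\deg V_i}{\prod_{s=1}^{c_i}\max\{m,k_{i,s}\}} .
$$

We must bound $h_X(m)$ by a multiple of $\sum_i\mu_i(m)$. By Example 3.3, this cannot be deduced term by term from Theorem 4.4. We will instead build the filtrations of many components together.

### 5.1. Isolating a branch of a partial filtration

**Definition 5.1 (Stage).** A *stage of size $m\ge1$* consists of polynomials $f_1,\dots,f_s\in\mathcal I_X$ with $\sum_t\deg f_t\le m$, together with an irreducible component $W$ of $\mathcal Z(f_1,\dots,f_s)$ of codimension $s$. We write $X_W$ for the union of those $V_i\subset W$ on which $df_1,\dots,df_s$ are generically independent.

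We allow $s=0$, in which case $W=\mathbb C^N$ and $X_W=X$.

Fix a stage with $X_W\neq\emptyset$, and put $e=N-s$. Choose general linear coordinates $(u,z)\in\mathbb C^e\times\mathbb C^s$. Then $J=\det(\partial f/\partial z)$ is generically nonzero on each component of $X_W$. At a point of $W$ where $J\ne0$, the variety $W$ is smooth, it is the only component of $\mathcal Z(f_1,\dots,f_s)$ through that point, and $u$ is a local coordinate system on it.

The next lemma converts polynomials vanishing on $X_W$ into polynomials vanishing on all of $X$. It uses the classical relation between Bezoutians and traces [10].

**Lemma 5.2.** *There is $L\in R_m$ that equals $J$ on $W$ and vanishes on every $V_i\not\subset X_W$.*

*Proof.* For $s=0$ take $L=J=1$. Otherwise write

$$f(u,z)-f(u,y)=M(u,z,y)\,(z-y),$$

where $M$ is an $s\times s$ polynomial matrix whose $t$th row has degree less than $\deg f_t$. Then $\Delta=\det M$ has degree at most $m$, and $\Delta(u,z,z)=J(u,z)$. If $(u,z)$ and $(u,y)$ are distinct zeros of $f=(f_1,\dots,f_s)$, then $M$ annihilates $z-y\neq0$, so $\Delta(u,z,y)=0$.

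With the multiplicities of Proposition A.3, define

$$L(u,z)=\sum_{y:\ (u,y)\in W}n_{u,y}\,\Delta(u,z,y).$$

Applying that proposition to the coefficient of each monomial in $z$ shows that $L\in R_m$. At a zero of $f$ outside $W$, every term vanishes. At a general point of $W$ only the term $y=z$ remains, with multiplicity one, so $L=J$ on $W$.

Finally, a component $V_i\not\subset X_W$ either has a dense subset outside $W$, or lies in $W$ and has $J=0$ on it. In both cases $L$ vanishes on $V_i$. ∎

### 5.2. Taking one more step

In [13, §4.2], and in the proofs of the joints theorem in [8, 9], one differentiates a vanishing polynomial whose gradient vanishes at all the given points. We iterate this idea along $W$ to show that missing gradients force growth of order $e$.

**Lemma 5.3.** *Let $e\ge1$, $K\ge m$ and $j\ge1$. Let $X'$ be the union of the components of $X_W$ on which the gradients of $\mathcal I_{X,3jK}$ have generic rank greater than $s$. Then*

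$$h_{X_W}(2jK)\ge\frac{j^e}{e!}\big(h_{X_W}(K)-h_{X'}(K)\big).$$

*Proof.* For $b\in[e]$ define a derivation of the polynomial ring by

$$\Theta_bF=\det\frac{\partial(f_1,\dots,f_s,F)}{\partial(z_1,\dots,z_s,u_b)} .$$

It raises degrees by at most $m$. It vanishes wherever $dF$ lies in the span of the $df_t$. On $W\cap\{J\ne0\}$ it acts as $J\,\partial/\partial u_b$.

The space $\mathcal I_{X',K}|_{X_W}$ has dimension $q=h_{X_W}(K)-h_{X'}(K)$. Choose points $x_1,\dots,x_q\in X_W$ at which $J\neq0$, and polynomials $p_1,\dots,p_q\in\mathcal I_{X',K}$, such that $p_l(x_l)=1$ and $p_l(x_{l'})=0$ for $l'\ne l$. Consider

$$F=\sum_{l=1}^qp_l^{\,j}\,g_l(u),\qquad\deg g_l<j .$$

Then $F\in R_{2jK}$, and the tuples $(g_l)$ form a space of dimension $q\binom{j-1+e}e\ge qj^e/e!$. It suffices to show that $F|_{X_W}=0$ forces every $g_l$ to be zero.

So assume that $F|_{X_W}=0$. We claim that $\Theta_{b_r}\cdots\Theta_{b_1}F$ vanishes on $X_W$ for every $r<j$. On $X'$ this holds because $F\in\mathcal I_{X'}^{\,j}$.

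For the remaining components we use induction on $r$. Suppose that $G=\Theta_{b_{r-1}}\cdots\Theta_{b_1}F$ vanishes on $X_W$. By Lemma 5.2, $LG$ vanishes on $X$, and its degree is at most $2jK+rm\le3jK$. At a general point of a component of $X_W$ not in $X'$, the differentials of $\mathcal I_{X,3jK}$ are spanned by the $df_t$. At such a point $d(LG)=J\,dG$ and $J\ne0$. Hence $dG$ lies in that span, and $\Theta_{b_r}G=0$ there. This proves the claim.

It follows that $F|_W$ vanishes to order at least $j$ at each $x_l$. The terms with $l'\ne l$ also vanish to that order, and $p_l(x_l)=1$. Thus $g_l$ vanishes to order at least $j$ at $u(x_l)$. Since $\deg g_l<j$, we conclude that $g_l=0$. ∎

Once a polynomial of degree $K$ separates $X_W$ from $W$, the growth beyond degree $K$ has order at most $e-1$. Comparing the two rates shows that $X'$ is large, and this drives the following induction.

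**Proposition 5.4.** *There is a constant $C_2$, depending only on $N$, such that every stage of size $m$ satisfies*

$$h_{X_W}(m)\le C_2^{\,\dim W}\sum_{i:\ V_i\subset X_W}\mu_i(m).$$

*Proof.* Put $j=\lceil4^NN!\,C_1\rceil$ and $C_2=2\,N!\,(12j)^N$. We use induction on $e=\dim W=N-s$, and we may assume $X_W\ne\emptyset$. Every $V_i\subset X_W$ has $k_{i,t}\le m$ for $t\le s$. Hence, for $r\ge m$,

$$
\frac{\mu_i(r)}{r^e}=\frac{\deg V_i}{\prod_{t>s}\max\{r,k_{i,t}\}}\quad\text{is nonincreasing in }r. \tag{5.1}
$$

If $W\subset X$, then $X_W=W$ is a component $V_i$. In this case $\mu_i(m)=m^e\deg W$, and (4.1) proves the assertion. This covers $e=0$. Assume from now on that $W\not\subset X$.

*Step 1: growth until the dimension drops.* Let $K\ge m$ be the least integer such that some element of $\mathcal I_{X_W,K}$ is nonzero on $W$. We claim that

$$
h_{X_W}(m)\le e!\,(2m/K)^e\,h_{X_W}(K). \tag{5.2}
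$$

This is clear if $K=m$. Otherwise $h_{X_W}(K-1)=h_W(K-1)$, and (4.2) gives

$$
h_{X_W}(K)\ge h_W(K-1)\ge\frac{\binom{K-1+e}e}{\binom{m+e}e}\,h_W(m)\ge\frac{K^e}{e!\,(2m)^e}\,h_{X_W}(m).
$$

*Step 2: growth after the dimension drops.* Let $Z$ be a component of $\mathcal Z(\mathcal I_{X_W,K})$ that contains a component of $X_W$. The $f_t$ vanish on $Z$, and $Z$ contains a point of $W$ at which $J\ne0$. Hence $Z\subset W$. By the choice of $K$ the inclusion is strict, so $\dim Z\le e-1$.

These varieties $Z$ cover $X_W$. By (4.1) and Lemma 4.6,

$$
h_{X_W}(2jK)\le\sum_Z(4jK)^{\dim Z}\deg Z\le(4j)^{e-1}C_1h_{X_W}(K).
$$

Let $X'$ be as in Lemma 5.3. That lemma and the choice of $j$ yield

$$
h_{X'}(K)\ge\Big(1-\frac{4^{e-1}e!\,C_1}j\Big)h_{X_W}(K)\ge\frac12h_{X_W}(K). \tag{5.3}
$$

*Step 3: extending the filtration.* For a general $f_{s+1}\in\mathcal I_{X,3jK}$, the differentials $df_1,\dots,df_{s+1}$ are generically independent on every component of $X'$. Each such component therefore lies in exactly one component $W'$ of $\mathcal Z(f_1,\dots,f_{s+1})$. This $W'$ has codimension $s+1$ and is contained in $W$.

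Since $m+3jK\le6jK$, each $W'$ obtained in this way defines a stage of size $6jK$. A component of $X_{W'}$ lies in $W$ and carries $s+1$ independent differentials from $\mathcal I_{X,3jK}$, so it is a component of $X'$. Thus the sets $X_{W'}$ partition the components of $X'$. The induction hypothesis and (5.1) give

$$
h_{X'}(K)\le\sum_{W'}h_{X_{W'}}(6jK)\le C_2^{\,e-1}\sum_{V_i\subset X'}\mu_i(6jK)\le C_2^{\,e-1}\Big(\frac{6jK}m\Big)^e\sum_{V_i\subset X_W}\mu_i(m).
$$

When this is combined with (5.2) and (5.3), the powers of $K/m$ cancel:

$$h_{X_W}(m)\le2\,e!\,(12j)^e\,C_2^{\,e-1}\sum_{V_i\subset X_W}\mu_i(m).$$

The choice of $C_2$ completes the induction. ∎

### 5.3. The Hilbert function from the filtrations

**Theorem 5.5 (Filtration degrees determine the Hilbert function).** *There is a constant $C$, depending only on $N$, such that for every nonempty algebraic set $X\subsetneq\mathbb C^N$ and every $m\ge1$,*

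$$
C^{-1}h_X(m)\le\sum_{i=1}^n\deg V_i\cdot m^{v_i}\prod_{s=1}^{c_i}\min\Big\{1,\frac m{k_{i,s}}\Big\}\le C\,h_X(m).
$$

*Moreover,*

$$C^{-1}\le\sum_{i=1}^n\frac{\deg V_i}{k_{i,1}\cdots k_{i,c_i}}\le1 .$$

*Proof.* The first lower bound is Proposition 5.4 with $s=0$.

For the first upper bound, let $Z$ be a component of $\mathcal Z(\mathcal I_{X,m})$, of codimension $s$. Since $\delta_{i,t}\le k_{i,t}$, every $V_i\subset Z$ satisfies

$$\mu_i(m)\le\frac{m^{\dim Z}\deg V_i}{\delta_{i,s+1}\cdots\delta_{i,c_i}} .$$

By Lemma 4.5, the sum of these terms is at most $m^{\dim Z}\deg Z$. Every $V_i$ lies in some $Z$, so Lemma 4.6 gives $\sum_i\mu_i(m)\le C_1h_X(m)$.

The second lower bound follows by taking $m=1$, since $h_X(1)\ge1$. The second upper bound follows from Lemma 4.5 with $W=\mathbb C^N$. ∎

For an arrangement we have $\deg V_i=1$ and $v_i=d_i-1$, so Theorems 5.5 and 4.4 give (1.1)–(1.3). We can now answer the question of section 1.2.

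**Corollary 5.6 (How far the search has to go).** *Every arrangement of $n$ subspaces of $\mathbb R^D$ contains a subspace $\mathcal S_i$ with $k_{i,1}\cdots k_{i,c_i}\le C_Dn$. For this subspace,*

$$k_{i,s}\le(C_Dn)^{1/(c_i-s+1)}\qquad(s\in[c_i]).$$

*Conversely, for every $t>0$, at most $t$ subspaces have $k_{i,1}\cdots k_{i,c_i}\le t$.*

*Proof.* By (1.2), some term of the sum is at least $1/(C_Dn)$. The bound on $k_{i,s}$ follows because the sequence is nondecreasing. The last assertion follows from the upper bound in (1.2). ∎

The corollary applies again after $\mathcal S_i$ is removed. The subspaces can therefore be extracted in an order in which every filtration obeys these bounds. In that order, every step of a filtration except its last uses degree $O_D(\sqrt n)$.

**Corollary 5.7 (Converse of Bézout's inequality for reducible sets).** *Some $V_i$ is an irreducible component of $\mathcal Z(f_1,\dots,f_{c_i})$, where the $f_s$ vanish on all of $X$ and*

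$$\prod_s\deg f_s\le\frac{N!}{v_i!}\,\deg X .$$

*For finite sets, the constant $N!$ cannot be lowered.*

*Proof.* Theorem 4.4 at $m=0$ gives

$$1\le\sum_i\frac{N!}{v_i!}\cdot\frac{\deg V_i}{\delta_{i,1}\cdots\delta_{i,c_i}} .$$

Hence some $i$ has $\prod_s\delta_{i,s}\le(N!/v_i!)\deg X$. Choose $f_s\in\mathcal I_{X,\delta_{i,s}}$ general, one after another. Inductively, the components of $\mathcal Z(f_1,\dots,f_{s-1})$ that contain $V_i$ have codimension $s-1$. None of them lies in $\mathcal Z(\mathcal I_{X,\delta_{i,s}})$, so $f_s$ cuts each of them properly. After $c_i$ steps, $V_i$ is a component.

For optimality, take $\binom{k+N-1}N$ general points. Every nonzero vanishing polynomial has degree at least $k$, and $k^N/\binom{k+N-1}N\to N!$ as $k\to\infty$. ∎

## 6. Conclusions and Future Research

The degrees used by the filtrations of an arrangement constrain one another. Their reciprocal products have a sum bounded above and below, and together they determine the rank of every embedded data matrix up to a factor depending only on the ambient dimension.

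The inequality for envelope degrees is sharp. The constant obtained for filtration degrees is large, so Corollary 5.6 is informative mainly when $n$ is large compared with $D$. We do not know whether Theorem 4.4 remains true with $k_{i,s}$ in place of $\delta_{i,s}$. If it does, the best constant in (1.2) is $(D-1)!$. All our results concern exact data, and it remains to understand how reliably the filtration degrees can be estimated in the presence of noise.

## Appendix A. Notions From Algebraic Geometry

The first three statements are standard.

**Proposition A.1 (Bézout's inequality).** *Let $W\subset\mathbb C^N$ be irreducible, and let $f$ be a polynomial with $f|_W\ne0$. Then every component of $W\cap\mathcal Z(f)$ has dimension $\dim W-1$, and their total degree is at most $\deg f\cdot\deg W$.*

**Proposition A.2 (General linear sections).** *Let $W$ be irreducible of dimension $e$. Its intersection with $r$ general affine hyperplanes has pure dimension $e-r$ and degree $\deg W$ if $r\le e$, and is empty if $r>e$.*

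**Proposition A.3 (Traces).** *Let $W$ be irreducible of dimension $e$, and let $(u,y)\in\mathbb C^e\times\mathbb C^{N-e}$ be general linear coordinates. The projection of $W$ to $u$ is finite. Its fibers carry multiplicities $n_{u,y}$, all equal to one for general $u$, such that for every polynomial $g$ the function*

$$u\longmapsto\sum_{y:\ (u,y)\in W}n_{u,y}\,g(u,y)$$

*is a polynomial of degree at most $\deg g$.*

This function is the trace of $g$ over $\mathbb C[u]$. The degree bound holds because $\|y\|=O(1+\|u\|)$ on $W$ in general coordinates.

**Theorem A.4 (Chardin and Philippon [2, Corollaire 3], as stated in [14, Theorem 2.6]).** *There is $c_0>0$, depending only on $N$, with the following property. Let $Z\subset\mathbb C^N$ be a union of $e$-dimensional irreducible components of the zero set of a family of polynomials of degree at most $K$. Then $h_Z(r)\ge c_0\,r^e\deg Z$ for all $r\ge2(N-e)K$.*

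## References

[1] M. Chardin, *Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique*, Bull. Soc. Math. France, 117 (1989).

[2] M. Chardin and P. Philippon, *Régularité et interpolation*, J. Algebraic Geom., 8 (1999); erratum, 11 (2002).

[3] K. C. Chung and T. H. Yao, *On lattices admitting unique Lagrange interpolations*, SIAM J. Numer. Anal., 14 (1977).

[4] H. Derksen, *Hilbert series of subspace arrangements*, J. Pure Appl. Algebra, 209 (2007).

[5] H. Derksen and J. Sidman, *A sharp bound for the Castelnuovo–Mumford regularity of subspace arrangements*, Adv. Math., 172 (2002).

[6] J. Edmonds, *Matroids and the greedy algorithm*, Math. Programming, 1 (1971).

[7] X. Hong, Y.-S. Huang, and M. Tsakiris, *A sublinear bound for the regularity of subspace arrangements*, arXiv:2607.18892.

[8] H. Kaplan, M. Sharir, and E. Shustin, *On lines and joints*, Discrete Comput. Geom., 44 (2010).

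[9] R. Quilodrán, *The joints problem in $\mathbb R^n$*, SIAM J. Discrete Math., 23 (2010).

[10] G. Scheja and U. Storch, *Über Spurfunktionen bei vollständigen Durchschnitten*, J. Reine Angew. Math., 278/279 (1975).

[11] M. Sombra, *Bounds for the Hilbert function of polynomial ideals and for the degrees in the Nullstellensatz*, J. Pure Appl. Algebra, 117/118 (1997).

[12] Z. Teitler, *On the intersection of the curves through a set of points in $\mathbb P^2$*, J. Pure Appl. Algebra, 209 (2007).

[13] M. C. Tsakiris and R. Vidal, *Filtrated algebraic subspace clustering*, SIAM J. Imaging Sci., 10 (2017); arXiv:1506.06289.

[14] M. N. Walsh, *The polynomial method over varieties*, Invent. Math., 222 (2020); arXiv:1811.07865.

[15] H.-H. H. Yu and Y. Zhao, *Joints tightened*, Amer. J. Math., 145 (2023); arXiv:1911.08605.
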